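# Constant Reward Shifts in Finite First Arrival Target Models: Stochastic Order Optimal Policies Can Exist on Exactly Any Closed Set of Admissible Shifts

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A fixed subsidy or charge for each stage of operation is the simplest change that can be made to the rewards of a Markov decision process (MDP). Under expectation criteria its consequences are easy to describe. Suppose that a finite system stops with probability 1 under every policy, and that a constant $c$ is added to all running rewards. The expected total return of each stationary policy is then an affine function of $c$. An optimal policy exists for every $c$, and it has to be changed only finitely many times as $c$ grows.

In reliability problems the quantity of interest is often the probability that the return exceeds a given level [1–3]. Yu, Lin, and Yan [4] studied this criterion for the total reward earned before the first arrival at a target set. A policy is *complete stochastic order optimal* if it maximizes this probability at all levels, and *local stochastic order optimal* if it does so on an interval $[0,l]$. Such policies need not exist, but they can be taken deterministic and stationary when they do. Footnote 1 of [4] poses the effect of a constant shift of the running rewards as an open problem. Section 7 of [4] asks whether existence can be expressed through the system parameters, and reports experiments which suggest that it is settled by the first few levels.

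The closest later work known to us concerns linear recurrence sequences. References [5, 6] reduce the positivity problem for these sequences to questions about Markov chains and MDPs with fixed data. Reference [7] connects positivity with Diophantine approximation, and [8, 9] study its stability under perturbations of the coefficients or the initial values. A reward shift is a perturbation of a different kind. It leaves the probability of every trajectory unchanged, but alters the relative speeds at which different parts of the system collect reward. We know of no earlier description of its effect on stochastic order optimality.

In this paper, we determine the possible sets of shifts at which a finite model has a complete stochastic order optimal policy. A shift is *admissible* if it keeps all running rewards positive. We normalize the least running reward to 1, so that the admissible shifts form the interval $(-1,+\infty)$. The main result is the following.

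> The sets that occur are exactly the relatively closed subsets of $(-1,+\infty)$. Every such set occurs in a model with 45 states, running rewards in $\{1,2,3,4\}$, and a single choice among three actions.

At the remaining shifts, local optimal policies can be made to exist up to a level given by any locally bounded function of the shift, and this is also best possible. The transition probabilities in this construction are specially chosen real numbers. Rational ones could not suffice, since there are uncountably many closed sets. We also give a model with rational transition probabilities whose set of good shifts is uncountable and has measure zero. These are worst-case results, and no claim is made about typical models.

Three known ideas are used. Signed matrices are represented by Markov chains through a doubling of the states, in the manner of [5]. Angles that are extremely close to rationals give trigonometric expressions with dips of prescribed depth; this device appears in [10], and coding by such parameters is also behind the universal formulae of [11]. The rational example uses a sequence of the type considered in [7]. The new step is to combine three reward speeds so that the dips at one scale destroy optimality only within a prescribed interval of shifts.

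Section 2 describes the model. Section 3 proves the restrictions that hold in every finite model. Section 4 constructs models whose objective functions have prescribed differences, and Section 5 finds the signs of a special family of such differences. The main theorem is proved in Section 6. Section 7 contains examples, including the one with rational data.

## 2. MODEL DESCRIPTION

We use the model of [4] with a finite *state space* $S$ and finite *action sets* $A(i)$. The *target set* is $S_0$, the set of *running states* is $S_1=S-S_0$, and the transition law is $q(j\mid i,a)$. The *running rewards* $r(i,a)$, $i\in S_1$, have minimum $r_{\min}>0$. The *exit rewards* $e(j)$, $j\in S_0$, are nonnegative. A policy may be randomized and may depend on all past states and actions. Let $\Pi$ be the set of policies and $F$ the finite set of decision functions. We identify $f\in F$ with the stationary policy $f^\infty$.

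Let $Y_n$ and $\Delta_n$ be the state and the action at stage $n$, and let $T$ be the first arrival time at $S_0$. For an *admissible shift* $c>-r_{\min}$, the total return is

$$W_c=\sum_{0\le n<T}\big(r(Y_n,\Delta_n)+c\big)+e(Y_T). \tag{1}$$

Thus $W_c=W_0+cT$ if $T<+\infty$, and $W_c=+\infty$ otherwise. The *objective functions* are

$$V_i^c(\pi,x)=P_\pi\{W_c>x\mid Y_0=i\}. \tag{2}$$

They are right continuous in $x$. For a set $L$ of levels, let

$$\Pi_c^*(L)=\{\pi^*: V_i^c(\pi^*,x)\ge V_i^c(\pi,x),\ \ \forall \pi\in\Pi,\ i\in S_1,\ x\in L\}. \tag{3}$$

The *existence set* $G$ of the model and its *failure level* $\ell(c)$ are

$$G=\{c>-r_{\min}:\Pi_c^*([0,+\infty))\ne\varnothing\},\qquad \ell(c)=\sup\{l>0:\Pi_c^*([0,l])\neq\varnothing\}. \tag{4}$$

We use one result of [4], and only in Section 3. By [4, Corollary 4.2], if $L=[0,+\infty)$ or $L=[0,l]$, then

$$\Pi_c^*(L)\ne\varnothing\ \Longrightarrow\ \Pi_c^*(L)\cap F\neq\varnothing. \tag{5}$$

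Throughout, $I(\cdot)$ is the indicator function and $\|z\|$ is the distance from $z$ to the nearest integer. Recall that $2\|z\|\le|\sin\pi z|\le\pi\|z\|$. A single point counts as an interval.

## 3. BASIC PROPERTIES OF THE SHIFTED MODELS

For a bounded interval of levels, the dependence on the shift is simple.

THEOREM 1. *Given $l>0$ and $c_0>-r_{\min}$, the half-line $[c_0,+\infty)$ can be divided into finitely many intervals on each of which $\Pi_c^*([0,l])$ does not depend on $c$.*

*Proof.* If $c\ge c_0$ and $W_c\le l$, then $T\le l/(r_{\min}+c_0)$. On trajectories that start in $S_1$ and satisfy this bound, $(W_0,T)$ takes finitely many values $(w,n)$. Consider the corresponding affine functions $c\mapsto w+nc$ and the constant function $l$. Divide $[c_0,+\infty)$ into finitely many intervals on which the order of these functions, including ties, is constant.

On each such interval, the family of events $\{W_c\le x\}$, $0\le x\le l$, does not depend on $c$. A policy belongs to $\Pi_c^*([0,l])$ exactly when it minimizes the probability of each event in this family from each running state. ∎

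THEOREM 2. *The set $G$ is relatively closed in $(-r_{\min},+\infty)$, and $\ell$ is locally bounded on its complement.*

*Proof.* Let $c_0\notin G$ be admissible. For each $f\in F$ there are $\pi$, $i$, and $x_f\ge0$ such that

$$V_i^{c_0}(f,x_f)<V_i^{c_0}(\pi,x_f). \tag{6}$$

By right continuity, we can increase $x_f$ slightly so that (6) still holds and $x_f$ is not one of the countably many possible values of $W_{c_0}$. On every trajectory, $I(W_c>x_f)$ then tends to $I(W_{c_0}>x_f)$ as $c\to c_0$. By bounded convergence, (6) persists for $c$ near $c_0$.

Since $F$ is finite, one neighborhood of $c_0$ serves for all $f$. By (5), $\Pi_c^*([0,l])$ is empty in this neighborhood when $l>\max_f x_f$. ∎

Next we show that only finitely many changes of policy are ever needed.

THEOREM 3. *The admissible shifts can be divided into finitely many intervals, each with a decision function $f$ such that $f\in\Pi_c^*([0,+\infty))$ for every $c\in G$ in that interval.*

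*Proof.* Let $Z_i(f,c)=E_f[\exp(-W_c)\mid Y_0=i]$. Then $Z_j=\exp(-e(j))$ for $j\in S_0$, and

$$Z_i(f,c)=\exp\big(-r(i,f(i))-c\big)\sum_{j\in S}q(j\mid i,f(i))Z_j(f,c),\qquad i\in S_1.$$

This linear system is a contraction. Hence $Z(f,c)=\sum_{i\in S_1}Z_i(f,c)$ is a rational function of $\exp(-c)$. The admissible shifts can therefore be divided into finitely many intervals on each of which one $f$ minimizes $Z(\cdot,c)$ over $F$.

Let $c\in G$ lie in the interval of $f$, and choose an optimal $g\in F$ by (5). Since $1-Z_i(f,c)=\int_0^\infty \exp(-x)V_i^c(f,x)\,dx$, we have

$$0\ge Z(f,c)-Z(g,c)=\sum_{i\in S_1}\int_0^\infty \exp(-x)\big(V_i^c(g,x)-V_i^c(f,x)\big)\,dx.$$

The integrands are nonnegative and right continuous, so they vanish identically. Thus $f$ is optimal. ∎

Theorem 3 supplies a candidate at each shift, but does not tell whether that candidate is optimal. The next three sections show that Theorem 2 is the only general restriction on the set $G$.

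## 4. MODELS WITH PRESCRIBED DIFFERENCES OF THE OBJECTIVE FUNCTIONS

A *term of dimension $d$* is a pair $(u,\rho)$, where $\rho\ge1$ is a reward and

$$u(n)=\alpha M^nv,\qquad n\ge0. \tag{7}$$

Here $\alpha$ is a nonzero real row vector, $v$ is a real column vector, and $M$ is a real $d\times d$ matrix with $\sum_j|M_{kj}|<1$ for every $k$. For a nonempty finite list $\mathcal U$ of terms, put

$$D_{\mathcal U}(c,y)=\sum_{(u,\rho)\in\mathcal U}u\Big(\Big\lfloor \frac{y}{\rho+c}\Big\rfloor\Big),\qquad c>-1,\quad y\ge0. \tag{8}$$

THEOREM 4. *Let the lists $\mathcal U_1,\dots,\mathcal U_p$ have total dimension $d$ and use $b$ distinct rewards. There is a model with one target state $0$, with $e(0)=0$, and $1+2d+b$ running states, such that the following hold.*

I. *State $1$ has actions $0,1,\dots,p$, each with reward $1$, and no transition leads to it. Every other running state has one action, whose reward is one of the rewards in the lists.*

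II. *Let $f_\nu$ be the decision function with $f_\nu(1)=\nu$. For a constant $\kappa>0$,*

$$V_1^c(f_0,1+c+y)-V_1^c(f_\nu,1+c+y)=\kappa D_{\mathcal U_\nu}(c,y),\qquad c>-1,\ y\ge0,\ 1\le\nu\le p. \tag{9}$$

III. *If all $\alpha,M,v$ are rational, then so is $q$.*

*Proof.* For each reward $\rho$ in the lists, introduce a state $z_\rho$ that pays $\rho$ and moves to the target.

Consider one term $(u,\rho)$. Multiplying $v$ by a small positive rational and dividing $\alpha$ by it, we may assume $\sum_j|M_{kj}|+|v_k|\le1$ for every $k$. For this term, introduce states $(k,\eta)$, where $k$ is a row index and $\eta=\pm1$. State $(k,\eta)$ pays $\rho$. Its transition law $\mu_{k,\eta}$ gives

- probability $|M_{kj}|$ to $(j,\eta\operatorname{sgn}M_{kj})$, for each $j$;
- probability $\max\{\eta v_k,0\}$ to $z_\rho$;
- the remaining probability to the target.

We put $\operatorname{sgn}0=1$.

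Start the process from the distribution $\mu_{k,\eta}$, and let $p_n(k,\eta)$ be the probability that it spends more than $n$ stages in running states. Then

$$p_0(k,\eta)=\sum_j|M_{kj}|+\max\{\eta v_k,0\},\qquad p_{n+1}(k,\eta)=\sum_j|M_{kj}|\,p_n(j,\eta\operatorname{sgn}M_{kj}).$$

By induction,

$$p_n(k,1)-p_n(k,-1)=(M^nv)_k. \tag{10}$$

Let $1/\kappa$ be the sum of all $|\alpha_k|$ over all terms of all lists. Every action at state 1 selects a term and an index $k$ with probability $\kappa|\alpha_k|$. Action 0 draws the next state from the law $\mu_{k,\operatorname{sgn}\alpha_k}$ of that term. Action $\nu\ge1$ does the same, except that it uses $\mu_{k,-\operatorname{sgn}\alpha_k}$ if the term is in $\mathcal U_\nu$.

If the selected term has reward $\rho$ and $N$ further running stages follow, then $W_c=1+c+N(\rho+c)$. This exceeds $1+c+y$ exactly when $N>\lfloor y/(\rho+c)\rfloor$. Now (9) follows from (10). Statements I and III hold by construction. ∎

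COROLLARY 4.1. *Fix $c>-1$ in this model.*

I. *If $D_{\mathcal U_\nu}(c,y)\ge0$ for all $\nu$ and $0\le y\le l$, then $f_0\in\Pi_c^*([0,l])$.*

II. *Suppose that $D_{\mathcal U_\nu}(c,0)>0$ for all $\nu$. Then $c\in G$ if and only if $D_{\mathcal U_\nu}(c,y)\ge0$ for all $\nu$ and $y\ge0$. In that case every complete stochastic order optimal policy uses action $0$ when started at state $1$.*

*Proof.* Only the initial state 1 matters, and at levels below $1+c$ all its objective functions equal 1. For any policy, $V_1^c(\pi,\cdot)$ is a convex combination of the functions $V_1^c(f_\nu,\cdot)$. This gives I and the sufficiency in II.

If such a combination is optimal at all levels, every action with positive weight is optimal at all levels. By (9) at $y=0$, this excludes the actions $\nu\ge1$. So $f_0$ is optimal, and the differences (9) are nonnegative. ∎

For $0<\gamma\le1/2$ and real $\varphi$, the sequences $\pm\gamma^n\sin^2(\pi n\varphi)$ have the form (7) with $d=3$. Indeed, take

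$$M=\gamma\begin{pmatrix}1&0&0\\0&\cos2\pi\varphi&-\sin2\pi\varphi\\0&\sin2\pi\varphi&\cos2\pi\varphi\end{pmatrix},\qquad \alpha=\pm(2,-2,0),\qquad v=\tfrac14(1,1,0)^{\mathsf T}. \tag{11}$$

The absolute row sums of $M$ are at most $\gamma\sqrt2<1$.

## 5. THE DIFFERENCE FUNCTIONS AND THEIR SIGN CONDITIONS

Given angles $\varphi_0,\varphi_1,\varphi_2$, consider the list $\mathcal U$ of the four terms

$$\big(-4^{-n}\sin^2\pi n\varphi_0,\ 3\big),\quad \big(2^{-n}\sin^2\pi n\varphi_1,\ 3\big),\quad \big(4^{-n}\sin^2\pi n\varphi_2,\ 2\big),\quad \big(2^{-8n},\ 4\big). \tag{12}$$

Its total dimension is 10. For $c>-1$, let

$$s=s(c)=\frac{3+c}{2+c}\in(1,2),\qquad t=t(c)=\frac{3+c}{4+c}\in\big(\tfrac23,1\big). \tag{13}$$

The function $s$ is strictly decreasing, and $t$ is strictly increasing. Write $y=(3+c)z$, $m=\lfloor z\rfloor$, and $k=\lfloor sz\rfloor$. Then $D_{\mathcal U}(c,y)$ equals

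$$H(c,z)=-U_0+U_1+U_2+U_3, \tag{14}$$

where

$$U_0=4^{-m}\sin^2\pi m\varphi_0,\quad U_1=2^{-m}\sin^2\pi m\varphi_1,\quad U_2=4^{-k}\sin^2\pi k\varphi_2,\quad U_3=2^{-8\lfloor tz\rfloor}.$$

All $U_j$ are nonnegative, and $H(c,0)=1$. The angles will have the following form.

*Property 1.* Let $Q_0=1,Q_1,Q_2,\dots$ be powers of 2 with $Q_{n+1}\ge4Q_n^2$, and let $\varphi=\sum_{n\ge1}1/Q_n$. Let $m\ge1$ and $n\ge0$ be integers.

(a) If $Q_n\mid m$, then $\sin^2\pi m\varphi\le40m^2/Q_{n+1}^2$.

(b) If $Q_n\mid m$ and $m\le Q_{n+1}/4$, then $\sin^2\pi m\varphi\ge4m^2/Q_{n+1}^2$.

(c) If $Q_n\nmid m$ and $m\le Q_{n+1}/(4Q_n)$, then $\sin^2\pi m\varphi\ge1/Q_n^2$.

(d) If $m<Q_{n+1}$, then $\sin^2\pi m\varphi\ge1/Q_{n+1}^2$.

*Proof.* Write $\varphi=p/Q_n+\delta$, where $p$ is coprime to $Q_n$ and $1/Q_{n+1}\le\delta\le2/Q_{n+1}$. If $Q_n\mid m$, then $\|m\varphi\|\le m\delta$, with equality when $m\delta\le1/2$. This gives (a) and (b). In (c), $\|m\varphi\|\ge1/Q_n-m\delta\ge1/(2Q_n)$. Statement (d) is (c) with $n+1$ in place of $n$, because $Q_{n+1}\le Q_{n+2}/(4Q_{n+1})$. ∎

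A *window* is a triple $(\tau,\sigma,\varepsilon)$ of rationals with $2/3<\tau<1<\sigma<2$ and $0<\varepsilon<1/3$. It determines two possibly empty intervals of admissible shifts,

$$J^-=\{c: t(c)\ge\tau+\varepsilon,\ s(c)\ge\sigma+\varepsilon\}\ \subseteq\ J^+=\{c:t(c)>\tau-\varepsilon,\ s(c)>\sigma-\varepsilon\}. \tag{15}$$

Fix windows $(\tau_n,\sigma_n,\varepsilon_n)$, $n\ge0$, with intervals $J_n^\pm$. A *scale sequence* is a sequence of positive even integers $B_n$ such that $\tau_nB_n$ and $\sigma_nB_n$ are integers and

$$\varepsilon_nB_n\ge34+2\log_2B_n,\qquad B_{n+1}\ge15B_n. \tag{16}$$

In particular, $B_n>100$. Given a scale sequence, let $d_{j,0}=0$ for $j=0,1,2$, and let

$$d_{0,n+1}=(4\tau_n-1)B_n,\qquad d_{1,n+1}=d_{0,n+1}+\tfrac12B_n,\qquad d_{2,n+1}=d_{0,n+1}-(\sigma_n-1)B_n. \tag{17}$$

These integers satisfy $2B_n/3<d_{j,n+1}<4B_n$. Hence $d_{j,n+1}\ge2d_{j,n}+2$ by (16), and Property 1 applies to

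$$Q_{j,n}=2^{d_{j,n}},\qquad \varphi_j=\sum_{n\ge1}1/Q_{j,n},\qquad j=0,1,2. \tag{18}$$

In the rest of this section, $H$ is formed with these angles.

The purpose of (17) is as follows. Suppose that $z$ is of order $B_n$ and that $m,k$ are multiples of all three $Q_{j,n}$. Up to errors of order $\log B_n$, the binary logarithms of $U_0,U_1,U_2,U_3$ are then

$$-2z-2d_{0,n+1},\qquad -z-2d_{1,n+1},\qquad -2sz-2d_{2,n+1},\qquad -8tz.$$

The first exceeds the second when $z<B_n$. At $z=B_n$, it exceeds the third when $s>\sigma_n$ and the fourth when $t>\tau_n$. These two conditions bound $c$ from opposite sides. The next two theorems give the exact statements.

THEOREM 5. *If $H(c,z)<0$, then $c\in J_n^+$ and $z>B_n/2$ for some $n\ge0$.*

*Proof.* By (14), $U_0$ exceeds each of $U_1,U_2,U_3$. In particular $m\ge1$. Choose $n$ with $Q_{1,n}\le m<Q_{1,n+1}$. Write $Q=Q_{1,n}$, $Q'=Q_{1,n+1}$, and $d_j=d_{j,n+1}$, and omit the index $n$ from $B,\tau,\sigma,\varepsilon$. From $U_0>U_1$ we get

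$$\sin^2\pi m\varphi_1<2^{-m}. \tag{19}$$

First we show that $m\le Q'/(4Q)$ and $Q\mid m$. If $m>Q'/(4Q)$, then $Q'<4m^2$, and so $m>2^{B/3-1}>32$. Property 1(d) gives $\sin^2\pi m\varphi_1\ge1/(16m^4)\ge2^{-m}$, contrary to (19). If $m\le Q'/(4Q)$ and $Q\nmid m$, then $n\ge1$ and $m\ge Q>32$. Property 1(c) gives $\sin^2\pi m\varphi_1\ge1/m^2\ge2^{-m}$, again contrary to (19).

Since $Q_{0,n}\mid Q$, Property 1(a) and (b) now yield

$$U_0\le40m^2\,2^{-2m-2d_0},\qquad U_1\ge4m^2\,2^{-m-2d_1}.$$

As $2(d_1-d_0)=B$, the inequality $U_0>U_1$ implies $2^{m-B}<10$. Hence $m\le B+3$, and

$$z<B+4<2B. \tag{20}$$

Put $\lambda=10+2\log_2B$, so that $\lambda+24\le\varepsilon B$ by (16). Using $z-1<m<2B$, we obtain $U_0\le2^{\lambda-2z-2d_0}$. Also $1\le k<4B<Q_{2,n+1}$, so Property 1(d) gives $U_2\ge2^{-2sz-2d_2}$. Finally, $U_3\ge2^{-8tz}$. Thus $U_0>U_3$ and $U_0>U_2$ imply, by (17),

$$(8\tau-2)B-(8t-2)z<\lambda,\qquad (2\sigma-2)B-(2s-2)z<\lambda. \tag{21}$$

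We have $0<8t-2<6$ and $0<2s-2<2$. Therefore (20) and (21) give

$$8(\tau-t)B<\lambda+24\le\varepsilon B,\qquad 2(\sigma-s)B<\lambda+8\le\varepsilon B.$$

So $c\in J_n^+$. The first inequality of (21) also gives $6z>10B/3-\lambda>3B$. ∎

For the converse direction, let

$$R_\varepsilon(B)=\big[(1-\varepsilon/2)B,\ (1-\varepsilon/4)B\big]. \tag{22}$$

THEOREM 6. *Let $c\in J_n^-$. Suppose that $m$ and $k$ are common multiples of $Q_{0,n},Q_{1,n},Q_{2,n}$, with $m\in R_{\varepsilon_n}(B_n)$ and $|s(c)m-k|<1$. Then $H(c,z)<0$ for $z=\max\{m,k/s(c)\}$.*

*Proof.* Use the abbreviations $B,\tau,\sigma,\varepsilon,d_j$ of the preceding proof. Since $1<s<2$ and $|sm-k|<1$, we have $\lfloor z\rfloor=m$, $\lfloor sz\rfloor=k$, and $1\le k\le2m$. Moreover,

$$\varepsilon B/4\le B-m\le\varepsilon B/2,\qquad 5B/6\le m\le Q_{0,n+1}/4.$$

Property 1(b) gives $U_0\ge4m^2\,2^{-2m-2d_0}$. Apply Property 1(a) to $U_1$ and $U_2$. Using $k>sm-1$, $\lfloor tz\rfloor>tm-1$, $s\ge\sigma+\varepsilon$, and $t\ge\tau+\varepsilon$, we find

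$$\begin{aligned}
U_1/U_0&\le10\cdot2^{m-B}\le10\cdot2^{-\varepsilon B/4},\\
U_2/U_0&\le160\cdot2^{(2\sigma-2)(B-m)-2\varepsilon m}\le160\cdot2^{-2\varepsilon B/3},\\
U_3/U_0&\le256\cdot2^{(8\tau-2)(B-m)-8\varepsilon m}\le256\cdot2^{-\varepsilon B}.
\end{aligned}$$

Since $\varepsilon B\ge34$, each ratio is less than $1/3$. Hence $H(c,z)<0$. ∎

For some shifts, the integers required in Theorem 6 may not exist at a given scale. To obtain a prescribed existence set exactly, no shift can be overlooked. Two well separated scales remove all exceptions.

*Property 2.* Let $Q,B,B'$ be positive integers and let $0<\varepsilon<1/3$. Suppose that

$$\varepsilon B\ge4Q^2,\qquad \varepsilon B'\ge4Q^2(B+1). \tag{23}$$

Then for every real $s$ there are multiples $m,k$ of $Q$ such that $|sm-k|<1$ and $m\in R_\varepsilon(B)\cup R_\varepsilon(B')$.

*Proof.* By Dirichlet's theorem, there is an integer $b$ with $1\le b\le Q$ and $\gamma=\|bs\|<1/Q$. It suffices to find $m=Qbj$ in one of the two intervals with $\|j\gamma\|<1/Q$. Indeed, $\|jbs\|=\|j\gamma\|$, so $sm$ is then at distance less than 1 from a multiple of $Q$.

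The interval $R_\varepsilon(B)$ has length at least $Qb$, so it contains some $Qbj$, with $0<j\le B/Q$. If $\gamma<1/B$, this $j$ will do.

Suppose that $\gamma\ge1/B$. The interval $R_\varepsilon(B')$ has length at least $Qb(B+1)$, so it contains $Qbj$ for $B+1$ consecutive integers $j$. The corresponding numbers $j\gamma$ span an interval of length at least 1, in steps smaller than $1/Q$. One of them is at distance less than $1/Q$ from an integer. ∎

## 6. EXISTENCE SETS FOR FINITE STATE SPACE AND ACTION SPACE

THEOREM 7. *Let $K$ be relatively closed in $(-1,+\infty)$, let $O=(-1,+\infty)-K$, and let $\Lambda:O\to(0,+\infty)$ be locally bounded. There is a model with real transition probabilities such that the following hold.*

I. *It has $44$ running states and one target state. The exit reward is $0$, the running rewards lie in $\{1,2,3,4\}$, and $r_{\min}=1$. One state has three actions and the others have one. Only the transition law depends on $K$ and $\Lambda$.*

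II. *Its existence set is $G=K$. The same action is the unique optimal choice at all $c\in K$.*

III. *For every $c\in O$, $\Pi_c^*([0,\Lambda(c)])\ne\varnothing$.*

*Proof.* List all windows whose interval $J^+$ lies in a compact subset of $O$ as $(\tau_n,\sigma_n,\varepsilon_n)$, $n\ge0$. The list is infinite even when $O$ is empty, since infinitely many windows have $J^+=\varnothing$. We claim that

$$\bigcup_nJ_n^-=\bigcup_nJ_n^+=O. \tag{24}$$

Given $c\in O$, choose $a<c<b$ with $[a,b]\subset O$. Take rationals $\tau\in(t(a),t(c))$ and $\sigma\in(s(b),s(c))$. For a sufficiently small rational $\varepsilon$, the window $(\tau,\sigma,\varepsilon)$ satisfies $c\in J^-\subseteq J^+\subseteq[a,b]$. This proves (24).

We construct two scale sequences $B_n$ and $B_n'$ by induction. Primes will mark all quantities belonging to the second. The integers $Q_{j,n}$ and $Q_{j,n}'$ are determined by the choices made before stage $n$. Let $\bar Q_n$ be the largest of these six powers of 2. Choose $B_n$ and then $B_n'$, with the required divisibility, so large that both sequences satisfy (16) and

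$$\varepsilon_nB_n\ge4\bar Q_n^2,\qquad \varepsilon_nB_n'\ge4\bar Q_n^2(B_n+1),\qquad B_n'\ge B_n\ge2\Lambda(c)\quad\forall c\in J_n^+. \tag{25}$$

This is possible because $\Lambda$ is bounded on compact subsets of $O$.

By (18), the two sequences define two lists $\mathcal U,\mathcal U'$ of the form (12), with functions $H,H'$. Apply Theorem 4 to these lists. Their total dimension is 20 and they use three rewards, so there are $1+40+3=44$ running states. This proves I. Since $H(c,0)=H'(c,0)=1$, both parts of Corollary 4.1 apply.

If $c\in K$, then $c$ lies in no $J_n^+$. By Theorem 5, $H(c,\cdot)$ and $H'(c,\cdot)$ are nonnegative. Thus $c\in G$, and action 0 is the unique optimal choice.

If $c\in O$, then $c\in J_n^-$ for some $n$. Apply Property 2 with $s=s(c)$, $Q=\bar Q_n$, and the scales $B_n,B_n'$. It supplies the integers required by Theorem 6 for at least one of the two sequences. So $H(c,\cdot)$ or $H'(c,\cdot)$ takes a negative value, and $c\notin G$. This proves II.

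Finally, suppose that $H(c,z)<0$ or $H'(c,z)<0$. By Theorem 5 and (25), $z>\Lambda(c)$, and so $y=(3+c)z>\Lambda(c)$. Statement III follows from Corollary 4.1, I. ∎

COROLLARY 7.1. *A set $K\subseteq(-1,+\infty)$ is the existence set of a finite model with $r_{\min}=1$ if and only if it is relatively closed.*

This combines Theorems 2 and 7. Multiplying all rewards, shifts, and levels by one positive number gives the corresponding statement for any $r_{\min}$. Part III of Theorem 7 shows that the local boundedness of $\ell$ in Theorem 2 cannot be replaced by any growth estimate, even when the states, actions, rewards, and existence set are all given.

COROLLARY 7.2. *For the state and action spaces of Theorem 7, the set of parameters $(q,r)$ that admit a complete stochastic order optimal policy is not a finite Boolean combination of polynomial inequalities. More generally, it is not definable in any o-minimal expansion of the real field.*

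*Proof.* A set of either kind meets each line in finitely many intervals. Take $K=\{0,1,2,\dots\}$ in Theorem 7, and consider the line $c\mapsto(q,r+c)$. ∎

## 7. EXAMPLES AND A MODEL WITH RATIONAL PARAMETERS

EXAMPLE 1. With $K=\{0\}$, Theorem 7 gives a model whose optimal choice is unique, but which has no complete stochastic order optimal policy after any nonzero admissible shift. Its failure level can be made to grow as $c\to0$ faster than any prescribed continuous function of $1/|c|$. Thus, although a finite interval of levels settles existence for each single model by Theorem 2, no one interval does so for all rewards near the given ones. Other choices of $K$ give models that have an optimal policy exactly when $c$ is a prime number, or exactly when $c$ belongs to the middle-thirds Cantor set.

The angles in Theorem 7 are very well approximable by rationals and are tailored to $K$. The next example shows that a complicated existence set can also arise from explicit rational data.

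EXAMPLE 2. Choose $\omega$ with $\cos2\pi\omega=3/5$ and $\sin2\pi\omega=4/5$. Let

$$u(n)=8^{-n}I(100\mid n)\Big(\big(\tfrac{n}{100}\big)^2(1-\cos2\pi n\omega)-4\Big),\qquad w(n)=16\cdot2^{-n}I(n\not\equiv50 \bmod 100). \tag{26}$$

Both sequences have rational representations (7). Let $C$ be the cyclic permutation matrix of size 100. For $w$, use $C/2$. For $u$, use $\frac18C\otimes X\otimes Y$, where $X$ is the $3\times3$ Jordan block with eigenvalue 1 and $Y$ is the matrix in (11) with $\gamma=1$ and $\varphi=\omega$. The absolute row sums of this product are at most $\frac18\cdot2\cdot\frac75<1$.

Apply Theorem 4 to the single list consisting of $(u,2)$ and $(w,1)$. The resulting model has rational transition probabilities, running rewards in $\{1,2\}$, and one choice between two actions.

THEOREM 8. *The existence set of Example 2 has Lebesgue measure zero, and it contains a Cantor set that includes $c=0$.*

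*Proof.* Let $\theta=(2+c)/(1+c)$. This is a diffeomorphism from $(-1,+\infty)$ onto $(1,+\infty)$ that takes $0$ to $2$. With $y=(2+c)z$, the function (8) becomes

$$H(z)=u(\lfloor z\rfloor)+w(\lfloor\theta z\rfloor).$$

Since $H(0)=12$, Corollary 4.1 shows that $c\in G$ exactly when $H\ge0$.

The number $(3+4\sqrt{-1})/5$ is not an algebraic integer, so it is not a root of unity. Hence $\psi=100\omega$ is irrational. Let

$$E=\{m\ge1: m^2\sin^2\pi m\psi<2\}.$$

Then $u(n)<0$ exactly when $n=100m$ with $m\in E\cup\{0\}$. By Hurwitz's theorem [12, Theorem 193], infinitely many positive integers $m$ satisfy $m\|m\psi\|<1/\sqrt5$. As $\pi^2/5<2$, the set $E$ is infinite.

If the fractional part of $m\theta$ lies in $[0.5,0.51)$ for some $m\in E$, then $H(100m)=u(100m)<0$. By Weyl's theorem [13, Chapter 1, Theorem 4.1], for any sequence of distinct integers $m_i$, the sequence $m_i\theta$ is uniformly distributed modulo 1 for almost every $\theta$. Therefore $G$ has measure zero.

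Next we show that

$$1<\theta\le3\ \text{ and }\ \|m\theta\|\le0.47\quad\forall m\in E\quad\Longrightarrow\quad c\in G. \tag{27}$$

Only levels with $n=\lfloor z\rfloor=100m$, $m\in E\cup\{0\}$, need to be checked. There $\theta z/100\in[m\theta,m\theta+0.03)$. Under the hypothesis of (27), this interval misses $[0.5,0.51)$ modulo 1. Hence $\lfloor\theta z\rfloor\not\equiv50 \pmod{100}$. Since $\lfloor\theta z\rfloor\le3n+2$, we get $w(\lfloor\theta z\rfloor)\ge4\cdot8^{-n}\ge-u(n)$. This proves (27).

For $m\in E$ we have $\sin(\pi\|m\psi\|)<\sqrt2/m$. Since $\sqrt2/\pi<0.46$, there is an $m_0$ such that $m\|m\psi\|<0.46$ for all $m\in E$ with $m\ge m_0$. Choose $m_1<m_2<\cdots$ in $E$ with $m_1\ge m_0$, and let $\xi_i\ne0$ be $m_i\psi$ minus its nearest integer. We can arrange that $m_{i+1}\ge100m_i$ and $|\xi_{i+1}|\le|\xi_i|/3$. The numbers

$$\theta=2+\sum_{i\ge1}b_i\xi_i,\qquad b_i\in\{0,1\}, \tag{28}$$

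then form a Cantor set in $(1,3)$ that contains 2.

For $m\in E$,

$$\|m\xi_i\|=\|mm_i\psi\|\le\min\{m\|m_i\psi\|,\ m_i\|m\psi\|\}\le0.46\min\{m/m_i,\ m_i/m\}.$$

If $m_j\le m<m_{j+1}$, then

$$\sum_{i\ge1}\min\{m/m_i,\ m_i/m\}\le\frac{100}{99}\Big(\frac{m_j}{m}+\frac{m}{m_{j+1}}\Big)\le\frac{100}{99}\Big(1+\frac{m_j}{m_{j+1}}\Big)\le\frac{101}{99}.$$

If $m<m_1$, the sum is at most $100/99$. Every $\theta$ in (28) therefore satisfies $\|m\theta\|\le0.46\cdot101/99<0.47$ for all $m\in E$. By (27), the corresponding shifts belong to $G$. ∎

## 8. SUMMARY

We have studied constant shifts that keep the running rewards of a finite first arrival target model positive. For a bounded interval of levels, the set of optimal policies is piecewise constant in the shift. For the complete stochastic order, the shifts at which an optimal policy exists form a relatively closed set, and the failure level is locally bounded outside it. Neither statement can be improved. With real transition probabilities, 45 states and one three-way choice suffice to realize any such closed set, with a failure level at least as large as any given locally bounded function. With rational transition probabilities, the existence set can still be uncountable and of measure zero. We have not determined the least number of states needed in Theorem 7, nor exactly which closed sets arise from rational data.
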